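# Fast Averaging: A Short Proof

Claude

*Autonomous unpublished manuscript*

***Abstract*—Bodas and Shah showed that the average of $n$ nonnegative numbers can be estimated within a factor $1\pm\varepsilon$, with probability at least $1-\delta$, from $O(\varepsilon^{-2}\log(2/\delta))$ random samples in expectation. They assume that the average is bounded away from zero, that an empirical moment (third or higher, or exponential) is bounded, and that $\varepsilon$ is small enough. We prove both parts of their theorem by taking the expectation of one pointwise inequality. The proof is elementary, gives a smaller sample size, and makes "small enough" explicit. Under the exponential moment condition, the threshold for $\varepsilon$ depends on neither $n$ nor $\delta$. Under the polynomial moment condition, it can be chosen independent of either one, and an example shows that it cannot in general be independent of both.**

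***Index Terms*—Averaging, random sampling, tail bounds.**

## I. Introduction

How many entries of a long nonnegative vector must be read to learn its average to a given relative accuracy? Bodas and Shah [1] studied this question with distributed computation in mind. In their algorithm, each entry is read a binomial number of times, independently of the others, and the values read are averaged. Their main theorem bounds the expected number $r$ of samples required. The purpose of this note is to give a short proof of it.

### A. Main result

Two features complicate the analysis. The sample size is random, so the estimate is a ratio of dependent sums. Also, a few entries may be large enough to dominate an exponential moment.

We handle the first by clearing the denominator, so that an error in either direction becomes the event that a single sum is nonnegative. We handle the second by capping the weights in the Chernoff bound at a level depending only on $\delta$. The effect of the large entries is then controlled by one average, which either moment hypothesis bounds immediately.

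The outcome is Theorem 1, which gives both parts of [1, Theorem 1] with explicit conditions on $\varepsilon$. The statement in [1] does not say on what the threshold for $\varepsilon$ may depend. Section II-C settles its dependence on $n$ and $\delta$.

### B. Related work

The proof in [1] has five steps. It bounds separate rate functions for the numerator and the denominator, expands one of the bounds to third order, controls the remainder for large $n$, and recombines the estimates. The exponential moment case is omitted there for lack of space. We know of no other published proof of this theorem.

Bounds of this kind can also be obtained from general tail inequalities, with different inequalities for different ranges of the parameters. Bounded or exponentially integrable summands call for the Bennett or Bernstein inequalities, and heavy-tailed summands for the Fuk–Nagaev [2] or Berry–Esseen inequalities. See [3, Sec. 2.3.1] for i.i.d. samples and [4, Sec. 3.1] for independently sampled entries of a finite population. Our proof invokes none of these results and treats these ranges in one computation, without rate functions or asymptotics.

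The ingredients are classical. The exponential moment method goes back to Bernstein and Chernoff [5]. Replacing a ratio by a linear combination is Fieller's device [6]. Catoni [7, Sec. 2] similarly evaluates an estimating equation at a shifted mean, and obtains a quadratic exponent like ours. Paying separately for the event that a large summand occurs is the truncation method of Fuk and Nagaev [2]; see [8] for a version based on general truncated exponential moments. Our counterexample adapts to a fixed sequence the known fact that one large observation can spoil an empirical mean [7, Sec. 6]. What we add is the arrangement: one cap and one condition, (2) below, suffice for the whole theorem.

### C. Application

The proof uses only two properties of the sampling rule. In Section III we check them in the two settings considered in [1], MapReduce and consensus over graphs.

## II. Main result

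### A. Problem statement

Let $x_1,\dots,x_n$ be the first $n$ terms of a fixed nonnegative sequence. For a vector $a$, write $\langle a\rangle=\frac1n\sum_{j=1}^n a_j$. Functions of vectors are taken entrywise, and logarithms are natural. The target is $x_{\rm ave}=\langle x\rangle$. The regularity conditions of [1], each required for all $n$, are as follows.

[C1.] $\nu\le x_{\rm ave}\le\mu$ and $\langle (x-x_{\rm ave})^2\rangle\le\sigma^2$, where $0<\nu<\mu$ and $\sigma>0$.

[C2a.] $\langle x^k\rangle^{1/k}\le\alpha$, where $k\ge3$ is an integer and $\alpha>0$.

[C2b.] $\langle x^3e^{\rho x}\rangle\le\beta$, where $\rho,\beta>0$.

Throughout, $K=(\mu^2+\sigma^2)/\nu^2$. Note that $K\ge1+\sigma^2/\nu^2>1$.

### B. The algorithm and its properties

*Algorithm* [1]: Given a positive integer $r$, draw independent binomial variables $Y_1,\dots,Y_n\sim B(r,1/n)$, and output $\hat Y=\sum_jx_jY_j\big/\sum_jY_j$. $\diamond$

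The expected sample size is $r$. We count an empty sample as an error, so our bound holds however $0/0$ is defined.

**Theorem 1 (Probability of Error).** *Assume* [C1]*. Let $\varepsilon,\delta\in(0,1)$, and put $L=\log(2/\delta)$ and $M=4L/\delta$. Then*

$$
\mathbb P\left(\left|\frac{\hat Y-x_{\rm ave}}{x_{\rm ave}}\right|\ge\varepsilon\right)\le\delta \tag{1}
$$

*for every $r\ge16KL/\varepsilon^2$, provided that either*

1. [C2a] *holds and $\varepsilon\min\{e^{\varepsilon\alpha n^{1/k}/\nu},M\}\le\nu^3/\alpha^3$, or*
2. [C2b] *holds and $\varepsilon\le\min\{\rho\nu,\nu^3/\beta\}$.*

For the given $n$ numbers, each condition on $\varepsilon$ holds for all small enough $\varepsilon$, simultaneously for all $\delta\in(0,1)$. For $\delta\ge1$, (1) is trivial. The theorem in [1] requires $r\ge20K^2L/\varepsilon^2$ under [C2a] and $r\ge20KL/\varepsilon^2$ under [C2b]. Since $K>1$, both of its parts follow.

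*Proof:* Either hypothesis gives

$$
\varepsilon\,\big\langle x^3\min\{e^{\varepsilon x/\nu},M\}\big\rangle\le\nu^3. \tag{2}
$$

In case 1, use $x_j\le\alpha n^{1/k}$ and $\langle x^3\rangle\le\langle x^k\rangle^{3/k}\le\alpha^3$. In case 2, use $\varepsilon/\nu\le\rho$ and $\varepsilon\beta\le\nu^3$.

*Step 1: Clear the denominator.* Let $t=4L/(r\varepsilon)$, so that $t\le\varepsilon/(4K)$. For either choice of sign, put

$$
u_j=t\left(\pm\frac{x_j-x_{\rm ave}}{x_{\rm ave}}-\varepsilon\right).
$$

An error, including an empty sample, implies that $\sum_ju_jY_j\ge0$ for at least one of the two signs. It therefore suffices to fix the sign and bound the probability of this event by $\delta/2$. By [C1],

$$
r\langle u\rangle=-4L,\qquad 
r\langle u^2\rangle\le rt^2\left(\frac{\sigma^2}{\nu^2}+\varepsilon^2\right)\le rt^2K\le L. \tag{3}
$$

*Step 2: Cap the weights.* Put $w_j=\min\{e^{u_j},M\}$ and $b_j=w_j\mathbf 1\{u_j>1\}$. With the minus sign, $u_j\le t<1$. So if $u_j>1$, the sign is plus and $1<u_j\le tx_j/\nu\le\varepsilon x_j/\nu$. Hence $b_j\le(tx_j/\nu)^3\min\{e^{\varepsilon x_j/\nu},M\}$ for every $j$, and (2) gives

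$$
r\langle b\rangle\le rt^3/\varepsilon=4L(t/\varepsilon)^2\le L. \tag{4}
$$

We have $e^z\le1+z+z^2$ for $z\le1$, since $e^z-1-z$ is at most $z^2/2$ for $z\le0$ and at most $(e-2)z^2$ on $[0,1]$. Thus $w_j-1\le u_j+u_j^2+b_j$ for every $j$. By (3) and (4),

$$
r\langle w-1\rangle\le-2L. \tag{5}
$$

*Step 3: Take one expectation.* For every outcome,

$$
\mathbf 1\Big\{\sum_ju_jY_j\ge0\Big\}\le\prod_jw_j^{Y_j}+\frac1M\sum_jb_jY_j. \tag{6}
$$

Indeed, suppose that some $j$ with $Y_j\ge1$ has $e^{u_j}>M$. Since $M>4\log2>e$, we have $b_j=M$, and the second term is at least 1. If there is no such $j$, the first term equals $\exp(\sum_ju_jY_j)$. This proves (6).

The $Y_j$ are independent binomials, so

$$
\mathbb E\,Y_j=\frac rn,\qquad 
\mathbb E\prod_jw_j^{Y_j}=\prod_j\Big(1+\frac{w_j-1}{n}\Big)^r\le e^{r\langle w-1\rangle}.
$$

Taking expectations in (6) and using (4) and (5), we get

$$
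\mathbb P\Big(\sum_ju_jY_j\ge0\Big)\le e^{-2L}+\frac LM=\frac{\delta^2}4+\frac\delta4\le\frac\delta2. \qquad\blacksquare
$$

### C. The range of $\varepsilon$

Fix the constants in the regularity conditions. Under [C2b], one threshold for $\varepsilon$ serves all $n$ and all $\delta$. Under [C2a], the two terms of the minimum in case 1 give two thresholds.

* *For all $\delta$ at once,* it suffices that $\varepsilon\le\min\{\nu/(\alpha n^{1/k}),\ \nu^3/(e\alpha^3)\}$. Case 1 also allows $\varepsilon=cn^{-1/k}$ for any fixed $c>0$ and all large $n$, which is the range treated in Steps 3 and 4 of [1].
* *For all $n$ at once,* it suffices that $\varepsilon\le\nu^3\delta/(4\alpha^3\log(2/\delta))$. So for each $\delta$ and each small $\varepsilon$, the same $r$ works for every length of the vector.

No threshold can serve all $n$ and all $\delta$ under [C2a], whatever the constant in the sample size. Hence the first part of [1, Theorem 1] cannot be read in that way. The following example shows this; it plays no role in the proof of Theorem 1.

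**Proposition 2.** *There is a sequence satisfying* [C1]*, and* [C2a] *for every $k\ge3$, with the following property. For any $\varepsilon\in(0,1)$ and $C>0$, there exist $\delta\in(0,1)$ and an integer $r\ge C\varepsilon^{-2}\log(2/\delta)$ such that* (1) *fails for all large $n$.*

*Proof:* Let $x_j=1+v_j^2$, where $2^{v_j}$ is the largest power of 2 dividing $j$. At most $n2^{-i}$ indices $j\le n$ have $v_j=i$. Thus $\langle x^k\rangle\le\sum_{i\ge0}(1+i^2)^k2^{-i}<\infty$ for all $n$ and $k\ge1$. In particular $1\le x_{\rm ave}\le8$, and the regularity conditions hold.

Given $r$, let $s=\lceil4\sqrt{2r+1}\,\rceil$ and $n\ge2^s$. The set $J$ of multiples of $2^s$ in $\{1,\dots,n\}$ satisfies $|J|/n\ge2^{-s-1}$. The counts $N=\sum_{j\in J}Y_j$ and $N'=\sum_{j\notin J}Y_j$ are independent. Markov's inequality gives $\mathbb P(N'\le2r)\ge1/2$, and

$$
\mathbb P(N\ge1)=1-(1-1/n)^{r|J|}\ge1-e^{-|J|/n}\ge\frac{|J|}{2n}\ge2^{-s-2}.
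$$

When both events occur,

$$
\hat Y\ge\frac{s^2N}{N+N'}\ge\frac{s^2}{2r+1}\ge16\ge2x_{\rm ave}.
$$

So the error probability is at least $2^{-s-3}$ for every $n\ge2^s$. Put $\delta=2e^{-r\varepsilon^2/C}$. Since $s=O(\sqrt r)$, we have $\delta<2^{-s-3}$ once $r$ is large. $\blacksquare$

## III. Applications

The sampling rule entered the proof of Theorem 1 only through

$$
\mathbb E\,Y_j=r/n,\qquad \mathbb E\prod_jw_j^{Y_j}\le e^{r\langle w-1\rangle}\quad\text{for all positive vectors } w. \tag{7}
$$

The theorem therefore holds for any nonnegative integer counts satisfying (7), even if they are dependent or $r$ is not an integer. In this section the data, $\varepsilon$ and $\delta$ are assumed to satisfy the hypotheses of Theorem 1.

### A. MapReduce

Suppose that processing file $j$ yields the number $x_j$. Each of $m$ servers processes each of the $n$ files with probability $p$, all choices being independent. The reducer divides the total of the values obtained by their number.

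The counts $Y_j\sim B(m,p)$ are independent, and $\prod_j(1+p(w_j-1))^m\le e^{mnp\langle w-1\rangle}$. So (7) holds with $r=mnp$, and (1) holds whenever $mnp\ge16KL/\varepsilon^2$.

### B. Consensus over Graphs

Let $r\ge16KL/\varepsilon^2$ be an integer. A token performs a random walk on a graph whose vertices hold $x_1,\dots,x_n$. It records a value every $T$ steps and averages the first $R$ records, where $R\sim B(rn,1/n)$ is independent of the walk.

If the recorded vertices were independent and uniform, their counts would satisfy (7), because $\mathbb E R=r$ and

$$
\mathbb E\prod_jw_j^{Y_j}=\mathbb E\langle w\rangle^R=\Big(1+\frac{\langle w-1\rangle}{n}\Big)^{rn}\le e^{r\langle w-1\rangle}.
$$

Now suppose that the $T$-step distribution from every vertex is within total variation distance $\eta$ of uniform. Given the past, each recorded vertex can be coupled with a fresh uniform vertex so that the two differ with probability at most $\eta$. The token's error probability is thus at most $\delta+\eta\,\mathbb ER=\delta+r\eta$.

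## IV. Conclusion

Both parts of the Bodas–Shah theorem follow from the pointwise inequality (6) and the estimates (3)–(5). Under [C1] and either moment condition, $16K\varepsilon^{-2}\log(2/\delta)$ expected samples suffice for small enough $\varepsilon$. The two moment conditions differ only in how small $\varepsilon$ must be: an exponential moment gives a threshold uniform in $n$ and $\delta$, while a polynomial moment gives uniformity in either one but not, in general, in both.
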